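# A Sharp Threshold for Bootstrapping the Roughness Estimator of a Gaussian Brownian Semistationary Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local fractional bootstrap tests the roughness of a Brownian semistationary process by comparing the change-of-frequency statistic with its law under a fractional Brownian motion of Hurst index $H$. Its justification uses four derivatives of the variogram $R$. We determine what can be achieved from an expansion of $R$ at zero alone, for constant volatility and squared second differences. If $R(t)=ct^{2H}+O(t^{4H+1})$, then no bootstrap, and no other estimator of the null distribution, is consistent for every such process, even when the whole path on $[0,1]$ is observed. If $O$ is replaced by $o$, an explicit rescaling of the local fractional bootstrap is consistent. Without rescaling, the test can reject a true hypothesis with probability tending to one, however high the polynomial order of the remainder. We also give a possibly conservative test that keeps its asymptotic level whenever the remainder is $o(t^{2H+1/2})$.

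## 1 Introduction

The roughness of a stationary Gaussian process is described by its variogram near zero. If $R(t)\sim ct^{2H}$, the process resembles a fractional Brownian motion (fBm) at small scales, and $\alpha=H-1/2$ is its *fractal index*. A standard estimator of $\alpha$ is the *change-of-frequency* (COF) estimator, which compares quadratic variations at two lags (Lang and Roueff, 2001; Corcuera et al., 2013).

Bennedsen, Hounyo, Lunde and Pakkanen (2016), henceforth BHLP, use this resemblance to test $H_0:\alpha=\alpha_0$ for a Brownian semistationary ($\mathcal{BSS}$) process. Their *local fractional bootstrap* takes its critical values from a simulated fBm. The motivation involves only the leading term of $R$, but the theory also restricts the fourth derivative of $R$ and the second derivative of the kernel.

Conditions of this kind run through the literature, from Istas and Lang (1997) and Kent and Wood (1997) to Azaïs et al. (2020) and Bennedsen (2020). The work closest to ours is that of Lang and Roueff (2001). They bound the variance of increment estimators in terms of the regularity of the remainder $R(t)-ct^{2H}$, and prove a central limit theorem when its contribution is negligible.

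We ask whether a sufficiently accurate scaling law can replace the derivative conditions, for this bootstrap or for any other. For constant volatility and squared second differences, we prove the following.

- No polynomial bound on the remainder makes the local fractional bootstrap valid. Its rejection probability under $H_0$ can tend to one (Theorem 3.1).
- If the remainder is only known to be $O(t^{4H+1})$, every estimator of the null distribution is inconsistent at some fixed process (Theorem 3.2).
- If the remainder is $o(t^{4H+1})$, a rescaled bootstrap is consistent (Theorem 3.3). No smoothness or mixing is needed, and the COF estimator need not converge at rate $\sqrt n$.
- A possibly conservative test exists as soon as the remainder is $o(t^{2H+1/2})$ (Theorem 3.4).

The exponent has a simple origin. Take spectral mass from a band of width $\sqrt n$ at frequency $n$ and move it onto a few lines, preserving several moments. The variogram changes by $n^{-2H-1/2}$ at lags $t\approx n^{-1/2}$, which is $t^{4H+1}$, and by much less at shorter lags. Yet the lines affect the COF statistic at first order, through variances of which the path supplies only finitely many samples.

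Impossibility results for estimating distributions and spectral quantities appear in Pötscher (2002) and Leeb and Pötscher (2006). They concern uniform consistency. To obtain failure at a fixed process, we use the randomization device behind individual lower bounds (see Antos and Lugosi, 1998).

Our rescaling starts from the integrated squared periodogram, studied by Deo and Chen (2000). That theory, like the frequency domain bootstrap of Dahlhaus and Janas (1996), concerns a fixed spectral density. Here correlations at lags comparable to the sample size matter, and we recover them by differencing in the sample size. To our knowledge, both this estimator and the threshold are new.

Section 2 fixes the setting and recalls the existing test. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Setup, assumptions, and existing results

### 2.1 The process and its variogram

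Let $W$ be a two-sided Brownian motion, $g\in L^2(\mathbb R^+)$ and $\sigma>0$. We consider the $\mathcal{BSS}$ process with constant volatility
$$X_t=\sigma\int_{-\infty}^t g(t-s)\,dW_s,\qquad R(t)=\mathbb E(X_t-X_0)^2, \tag{1}$$
observed at $t=0,1/n,\dots,1$. Fix $\alpha_0\in(-\frac12,\frac12)$ and put $H=\alpha_0+\frac12$. The first assumption is the null hypothesis, with enough accuracy to make the bias negligible.

**Assumption A.** As $t\downarrow0$, $R(t)=ct^{2H}+c't^2+o(t^{2H+1/2})$ for some $c>0$ and $c'\in\mathbb R$.

**Assumption B.** As $t\downarrow 0$, $R(t)=R_0(t)+o(t^{4H+1})$, where $R_0\in C^4(0,1]$ and $|R_0^{(4)}(t)|\le Ct^{2H-4}$.

Both hold if $R(t)=ct^{2H}+o(t^{4H+1})$. Both also hold for the gamma kernel $x^{\alpha_0}e^{-\lambda x}$, whose variogram has the form $t^{2H}E_1(t^2)+t^2E_2(t^2)$ with $E_1,E_2$ entire.

Our examples belong to the class $\mathcal C$ of processes (1) such that

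- $g(x)=x^{\alpha_0}$ on $(0,1]$, and
- the remainder $r(t)=R(|t|)-|t|^{2H}$ lies in the Hölder space $C^s[-1,1]$ for every $s<2H+\frac12$.

The examples satisfy Assumptions 1(i), 2(i) and 3 of BHLP, which are the ones that involve no derivatives.

### 2.2 The COF statistic and the local fractional bootstrap

Put $N=n-1$ and $Y_j=n^H(X_{(j+1)/n}-2X_{j/n}+X_{(j-1)/n})$. The quadratic variations at lags one and two, and the COF estimator, are
$$V_1=\sum_{j=1}^NY_j^2,\qquad V_2=\sum_{j=2}^{N-1}(Y_{j-1}+2Y_j+Y_{j+1})^2,\qquad \hat\alpha_n=\frac12\log_2\frac{V_2}{V_1}-\frac12 .$$

For a standard fBm, $Y$ has covariance $\rho_H(k)=-\frac12\delta^4|k|^{2H}=O(|k|^{2H-4})$, where $\delta^4$ is the central fourth difference. Write $\tau=\rho_H(0)=4-4^H$, and define
$$a(\lambda)=(2+2\cos\lambda)^2-4^H=\sum_{|h|\le2}a_he^{ih\lambda},$$
$$b_H(k)=\sum_ha_h\rho_H(k-h),\qquad v_H=2\sum_{k\in\mathbb Z}b_H(k)^2 .$$
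Self-similarity gives $b_H(0)=0$. Also $0<v_H<\infty$, since $\rho_H$ is summable and its spectral density is positive almost everywhere.

The studentized statistic of Corcuera et al. (2013), with power $p=2$ as in the algorithm of BHLP, is
$$T_n=\frac{2\log 2\cdot4^H\tau\,V_1\,(\hat\alpha_n-\alpha_0)}{\big(\frac13v_H\sum_{j=1}^NY_j^4\big)^{1/2}} .$$
The local fractional bootstrap computes an analogue $T_n^*$ from a simulated fBm. It rejects at level $\gamma\in(0,1)$ when $T_n$ falls outside the $\gamma/2$ and $1-\gamma/2$ quantiles of $T_n^*$. The data cancel from $T_n^*$, and its law tends to $N(0,1)$ (BHLP, Remark 2 and Theorem 3.2).

Let $F_n$ be the distribution function of $T_n$. An estimator $\hat F_n$ is *consistent at $X$* if $\|\hat F_n-F_n\|_\infty\to0$ in probability. The following benchmark is in the spirit of Lang and Roueff (2001), and we do not claim it as new.

**Proposition 2.1.** *Suppose that Assumption A holds and that $R(|t|)-c|t|^{2H}\in C^s[-1,1]$ for some $s>2H+\frac12$. Then $T_n\overset d\to N(0,1)$, so the local fractional bootstrap is consistent.*

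## 3 The limits of the bootstrap

### 3.1 Two negative results

The exponent $2H+\frac12$ in Proposition 2.1 cannot be lowered, even when the scaling law is very accurate.

**Theorem 3.1.** *For every $d<\infty$ there is a process in $\mathcal C$ with $r(t)=O(|t|^d)$ for which $|T_n|\to\infty$ in probability. At every level, the local fractional bootstrap test then rejects the true hypothesis $\alpha=\alpha_0$ with probability tending to one.*

The main lower bound applies to all procedures.

**Theorem 3.2.** *For every $L>0$ there are $\delta,\varepsilon>0$ with the following property. Let $\hat F_n$ be any sequence of measurable, possibly randomized, estimators based on $(X_t)_{t\in[0,1]}$ and on knowledge of $\alpha_0$. Then there is a process in $\mathcal C$, not depending on $n$, such that*
$$|R(t)-t^{2H}|\le Lt^{4H+1}\ \text{ on }[0,1],\qquad \limsup_{n\to\infty}\mathbb P\big(\|\hat F_n-F_n\|_\infty>\delta\big)\ge\varepsilon .$$

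Both theorems remain true in any larger model, for instance one that allows stochastic volatility.

### 3.2 The rescaled local fractional bootstrap

Let $\ell=\lfloor n^{3/4}\rfloor$ and $M=N-\ell$.

**Step 1.** For $m=M$ and $m=N$, compute
$$D_m(\lambda)=\sum_{j=1}^mY_je^{ij\lambda},\qquad S_m=\frac1{2\pi}\int_{-\pi}^{\pi}a(\lambda)^2|D_m(\lambda)|^4\,d\lambda .$$

**Step 2.** Set
$$\tilde v_n=\frac{S_N-S_M}{2N\ell},\qquad \hat v_n=\Big(\frac{\tau N}{V_1}\Big)^2\max(\tilde v_n,0).$$

**Step 3.** Draw $T_n^*$ as in BHLP and return $T_n^{**}=(\hat v_n/v_H)^{1/2}\,T_n^*$.

The integrand in Step 1 is a trigonometric polynomial, so a fast Fourier transform gives $S_m$ exactly.

To see why Step 2 takes a difference, note that the variance of the COF statistic weights lag $k$ by $N-|k|$. The main part of $\mathbb ES_m$ weights it by $(m-|k|)^2$. No constant factor converts one weight into the other, but differentiation in $m$ does.

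**Theorem 3.3.** *Let $X$ be a process (1) satisfying Assumptions A and B. Then $(v_H/\hat v_n)^{1/2}T_n\overset d\to N(0,1)$, and*
$$\sup_x\big|\mathbb P^*(T_n^{**}\le x)-\mathbb P(T_n\le x)\big|\to0\quad\text{in probability},$$
*where $\mathbb P^*$ denotes probability conditional on the data.*

Theorems 3.2 and 3.3 together give the threshold.

**Corollary.** *Let $\beta>2H$. There is a bootstrap for $T_n$ that is consistent at every process (1) with $R(t)=ct^{2H}+O(t^\beta)$ if and only if $\beta>4H+1$.*

For the hypothesis $\alpha=0$ that BHLP test on futures prices, the critical remainder is $t^3$. For Kolmogorov's value $\alpha=-1/6$, it is $t^{7/3}$.

### 3.3 Testing below the threshold

A test can keep its level even when the null distribution cannot be estimated. Let $J_n=\max_\lambda|D_N(\lambda)|^2/V_1$, and let $z$ be the $1-\gamma/2$ quantile of $N(0,1)$. Reject $H_0$ when
$$|T_n|>z\,(\hat v_n/v_H)^{1/2}+n^{-1/8}J_n . \tag{2}$$

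**Theorem 3.4.** *(i) For every process (1) satisfying Assumption A, the test (2) has $\limsup_n\mathbb P(\text{reject})\le\gamma$.*

*(ii) Let the process (1) depend on $n$, and suppose that*
$$\sum_{|k|<N}|\operatorname{corr}(Y_0,Y_k)-\rho_H(k)/\tau|\to0 .$$
*Then the right side of (2) tends to $z$ in probability.*

By dominated convergence, part (ii) covers the gamma kernel under $H_0$. It also covers the alternatives $R(t)=t^{2H_n}$ on $[0,1]$ with $H_n=H+h/\sqrt n$. Against these alternatives, (2) has the same limiting power as the test of BHLP.

## 4 Conclusion

For constant volatility and squared second differences, the law of the COF statistic can be bootstrapped under a variogram remainder $o(t^{4H+1})$, and in general cannot be estimated under a remainder $O(t^{4H+1})$. The original local fractional bootstrap needs more than any such polynomial bound.

The results are asymptotic, and we have not studied finite-sample performance. We also leave open the extension of Theorems 3.3 and 3.4 to other powers and to stochastic volatility.

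## Appendix A. Quadratic variations under an irregular spectrum

In the appendices, $n$ is large and $C,c_0$ denote positive constants that may change from line to line.

For each $n$, let $(Y_j)_{j\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariance $\rho_n(k)=\int e^{ikx}\,\Gamma_n(dx)$, where $\Gamma_n$ is a symmetric measure on the circle. In this appendix we assume only that
$$\rho_n(k)\to\rho_H(k)\quad\text{for every fixed }k. \tag{3}$$

Let $\Sigma_m$ be the covariance matrix of $Y_1,\dots,Y_m$, let $\Lambda_m$ be its largest eigenvalue, and let $\Sigma_m^H$ be its fBm counterpart. Put
$$\mathcal K_m(x)=\Big|\sum_{j=1}^me^{ijx}\Big|^2,\qquad \Phi_m(\lambda)=\mathbb E|D_m(\lambda)|^2=\int\mathcal K_m(\lambda-x)\,\Gamma_n(dx).$$
Let $K_n=\lceil n^{2/3}\rceil$, and let $\theta_n$ be the supremum of $\Gamma_n(I)$ over arcs $I$ of length $2\pi/K_n$.

**Lemma A.1.** *Let $\ell\le m\le N$.*

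*(a) For every integer $1\le K\le K_n$, we have $\theta_n\le CK^{-1}\sum_{|k|<K}|\rho_n(k)|$.*

*(b) $\Lambda_m\le Cm\theta_n$.*

*(c) If $P$ is an arithmetic progression with step $2$ and at most $m$ terms, then $|\sum_{k\in P}\rho_n(k)|\le Cm\theta_n$.*

*(d) $\max_\lambda\Phi_N(\lambda)\ge c_0NK_n\theta_n$.*

**Proof.** (a) We have $\mathcal K_K(x)\ge4K^2/\pi^2$ for $|x|\le\pi/K$, while $\Phi_K\le K\sum_{|k|<K}|\rho_n(k)|$.

(b) Let $p(x)=\sum_{j=1}^mu_je^{ijx}$, and cut the circle into $K_n$ equal arcs $I$. As in Gallagher (1967),
$$u^\top\Sigma_mu\le\theta_n\sum_I\sup_I|p|^2\le\theta_n\int_{-\pi}^\pi\Big(\frac{K_n}{2\pi}|p|^2+2|pp'|\Big)\le C\theta_n(K_n+m)|u|^2 .$$

(c) The sum is at most $\int\min(m,1/|\sin x|)\,\Gamma_n(dx)$ in absolute value. Summing over the same arcs bounds this by $C\theta_n(m+K_n\log K_n)\le Cm\theta_n$.

(d) Some arc of length $2\pi/N$ has mass at least $c_0\theta_nK_n/N$. Evaluate $\Phi_N$ at its midpoint. ∎

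Write $Q=V_2-4^HV_1=Y^\top AY$, where $A$ is a symmetric $N\times N$ matrix of operator norm at most $20$. Define
$$b_n(k)=\int e^{ikx}a(x)\,\Gamma_n(dx),\qquad B_m=\sum_k(m-|k|)_+\,b_n(k)^2,\qquad v_n=2B_N/N .$$

**Proposition A.2.** *Assume (3).*

*(i) We have $\mathbb EQ=Nb_n(0)+O(1)$, $V_1/n\to\tau$ in probability, and $T_n=Q\,(nv_H)^{-1/2}(1+o_P(1))$.*

*(ii) We have $\liminf v_n\ge v_H$ and $\operatorname{Var}Q\sim nv_n$. Moreover, $Nv_n\ge2N^2\sum_xa(x)^2\,\Gamma_n(\{x\})^2-C$.*

*(iii) If $\|\Sigma_N-\Sigma_N^H\|_F=o(\sqrt n)$ in Frobenius norm, then $v_n\to v_H$ and $(Q-\mathbb EQ)/\sqrt{nv_H}\overset d\to N(0,1)$.*

*(iv) If $n\theta_n^2=o(v_n)$, then $(Q-\mathbb EQ)/\sqrt{nv_n}\overset d\to N(0,1)$ and $\hat v_n/v_n\to1$ in probability.*

**Proof of (i).** The formula for $\mathbb EQ$ follows from stationarity, and $b_n(0)\to b_H(0)=0$. Lemma A.1(a), with $K$ fixed and large, gives $\theta_n\to0$.

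The variances of $V_1$, $Q$ and $\sum Y_j^4$ are at most $C\|\Sigma_N\|_F^2\le CN\Lambda_N=o(n^2)$. After division by $n$, these statistics therefore tend in probability to $\tau$, $0$ and $3\tau^2$. It remains to expand
$$2\log2\,(\hat\alpha_n-\alpha_0)=\log\big(1+Q/(4^HV_1)\big).$$

**Proof of (ii).** Fatou's lemma gives $\liminf v_n\ge v_H$. Let $Q'_m=\sum_{j=1}^m\sum_ha_hY_jY_{j+h}$. The difference $Q-Q_N'$ consists of boundedly many products, so it is bounded in $L^2$. Isserlis' formula and the definition of $B_m$ give
$$\operatorname{Var}Q_m'=\tfrac12\iint\mathcal K_m(x-y)\,(a(x)+a(y))^2\,\Gamma_n(dx)\Gamma_n(dy),$$
$$2B_m=2\iint\mathcal K_m(x-y)\,a(x)a(y)\,\Gamma_n(dx)\Gamma_n(dy).$$
Since $a$ is Lipschitz on the circle, $\mathcal K_m(x-y)(a(x)-a(y))^2\le C$. Hence
$$\operatorname{Var}Q'_m=2B_m+O(1)\quad\text{uniformly in }m. \tag{4}$$
This proves $\operatorname{Var}Q\sim nv_n$. Restricting the first double integral to $x=y$ proves the last claim.

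**Proof of (iii).** The variable $Q-\mathbb EQ$ is a weighted sum of independent centered $\chi^2_1$ variables, with weights bounded by $20\Lambda_N$. By Lyapunov's theorem it is asymptotically normal whenever
$$\Lambda_N^2=o(\operatorname{Var}Q). \tag{5}$$
The matrices $\Sigma_N^H$ have bounded operator norm. Thus $\Lambda_N=o(\sqrt n)$, and
$$\operatorname{Var}Q=2\operatorname{tr}(A\Sigma_N)^2=2\operatorname{tr}(A\Sigma^H_N)^2+o(n)=nv_H+o(n).$$
The last step is (ii) applied to fBm.

**Proof of (iv).** Condition (5) follows from Lemma A.1(b). For the second claim it suffices, by (i), to prove
$$\mathbb E\tilde v_n=v_n(1+o(1))+O(n\theta_n^2),\qquad \operatorname{Var}\tilde v_n\le Cn\theta_n^2v_n . \tag{6}$$
Below, integrals in $\lambda$ and the norm $\|\cdot\|$ refer to $d\lambda/2\pi$ on the circle.

*The mean.* Put $\Psi_m=\mathbb ED_m^2$. By Isserlis' formula,
$$\mathbb ES_m=2\|a\Phi_m\|^2+\|a\Psi_m\|^2 .$$
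The Fourier coefficients of $\Phi_m$ are $(m-|k|)_+\rho_n(k)$. Those of $a\Phi_m$ are therefore $(m-|k|)_+b_n(k)+O(1)$, and they vanish for $|k|>m+1$. Consequently, for $m\le N$,
$$\|a\Phi_m\|^2=\sum_k(m-|k|)_+^2\,b_n(k)^2+O(N^{3/2}v_n^{1/2})\le CN^2v_n . \tag{7}$$
The error term is $o(N\ell v_n)$. Furthermore,
$$(M-|k|)_+\le\frac{(N-|k|)_+^2-(M-|k|)_+^2}{2\ell}\le(N-|k|)_+ .$$
Up to $o(v_n)$, the contribution of $\Phi_N$ and $\Phi_M$ to $\mathbb E\tilde v_n$ thus lies between $2B_M/N$ and $2B_N/N=v_n$.

Since $Q_N'-Q_M'$ has the law of $Q_\ell'$, equation (4) gives $\sqrt{B_N}\le\sqrt{B_M}+\sqrt{B_\ell}+C$. Termwise comparison gives $B_\ell\le(\ell/N)B_N$. As $B_N\to\infty$, we conclude that $B_M/B_N\to1$.

Next, $\Psi_m$ has at most $2N$ nonzero Fourier coefficients. The $s$th is the sum of $\rho_n(j-k)$ over $1\le j,k\le m$ with $j+k=s$. By Lemma A.1(c), $\|\Psi_m\|\le CN^{3/2}\theta_n$.

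Each coefficient of $\Psi_N-\Psi_M$ is a sum over two progressions with at most $\ell$ terms, corresponding to $j>M$ and to $j\le M<k$. Hence $\|\Psi_N-\Psi_M\|\le CN^{1/2}\ell\theta_n$, and
$$\big|\,\|a\Psi_N\|^2-\|a\Psi_M\|^2\big|\le CN^2\ell\theta_n^2 .$$
This proves the first half of (6).

*The variance.* We use the Gaussian Poincaré inequality $\operatorname{Var}G(Y)\le\mathbb E[\nabla G^\top\Sigma_N\nabla G]$ twice, in the spirit of Chatterjee (2009). Split $\nabla(S_N-S_M)$ into its first $M$ coordinates $u'$ and its last $\ell$ coordinates $u''$. Then
$$\operatorname{Var}(S_N-S_M)\le2\Lambda_N\,\mathbb E|u'|^2+2\Lambda_\ell\,\mathbb E|u''|^2 . \tag{8}$$

For $j\le m$ we have $\partial_jS_m=4\operatorname{Re}\int a^2|D_m|^2\bar D_me^{ij\lambda}$. Bessel's inequality gives
$$|u'|^2\le C\int a^4\,(|D_N|^4+|D_M|^4)\,|D_N-D_M|^2 .$$
Here $\mathbb E|D_N-D_M|^2=\Phi_\ell\le\ell\Lambda_\ell$. Hölder's inequality, the equivalence of Gaussian moments and (7) yield
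$$\mathbb E|u'|^2\le C\ell\Lambda_\ell N^2v_n .$$

For $j>M$, the coordinate $u_j''=\partial_jS_N$ is odd in $Y$ and so has mean zero. Its derivatives are
$$\partial_k\partial_jS_N=4\operatorname{Re}\int a^2\big(\bar D_N^2e^{ik\lambda}+2|D_N|^2e^{-ik\lambda}\big)e^{ij\lambda}.$$
The Poincaré inequality, Bessel's inequality in $k$, and (7) give
$$\mathbb E(u_j'')^2\le C\Lambda_N\int a^4\,\mathbb E|D_N|^4\le C\Lambda_NN^2v_n .$$

Both terms in (8) are therefore at most $C\ell\Lambda_\ell\Lambda_NN^2v_n\le C\ell^2N^3\theta_n^2v_n$. Dividing by $(2N\ell)^2$ completes the proof of (6). ∎

## Appendix B. Construction of the processes

For a measure $\mu$ on $(0,\infty)$, write $R_\mu(t)=2\int(1-\cos\lambda t)\,\mu(d\lambda)$. Let $f_H(\lambda)=c_H\lambda^{-1-2H}$ be the density for which this equals $|t|^{2H}$.

Call $\mu$ *admissible* if it is the sum of a density $f$ with $f_H/2\le f\le f_H$ and a purely atomic measure of mass at most one. A process (1) has no spectral atoms, but it can reproduce them exactly on $[0,1]$.

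**Lemma B.1.** *There is a constant $s_0=s_0(H)$ with the following property. For every admissible $\mu$ and every $s\ge s_0$, some process (1) with $g(x)=x^{\alpha_0}$ on $(0,1]$ has covariance $s-R_\mu(t)/2$ for $|t|\le1$.*

**Proof.** Let $\chi$ be smooth, even, equal to one on $[-1,1]$ and supported in $[-2,2]$. If $\phi\in C^4[-2,2]$ is even, then $\phi\chi$ is the cosine transform of a function bounded by $C\|\phi\|_{C^4}(1+\lambda)^{-4}$ in absolute value.

For $U\ge1$, put $f_U=\min(f,U)$ and $\phi_1(t)=-\int(1-\cos\lambda t)(f-f_U)\,d\lambda$. Uniformly in $f$,
$$\|\phi_1\|_{C^4[-2,2]}\le C\int_{\{f_H>U\}}(\lambda^2+\lambda^4)f_H\,d\lambda\to0\qquad(U\to\infty).$$
Fix $U$ large, and let $s_0=1+\int\min(f_H,U)\,d\lambda$.

The function $s-R_\mu/2-\phi_1$ is the cosine transform of the sum of $f_U$, the atoms of $\mu$, and a nonnegative atom at zero. Spread each atom uniformly over a short interval to its right. Taking the intervals short enough makes the total change $\phi_2$ in the transform as small as we wish in $C^4[-2,2]$.

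Now multiply $\phi_1$ and $\phi_2$ by $\chi$. It follows that $s-R_\mu/2$ agrees on $[-1,1]$ with the cosine transform of an integrable function $\tilde f$ satisfying
$$\tilde f\ge f_U-C(\|\phi_1\|_{C^4}+\|\phi_2\|_{C^4})(1+\lambda)^{-4}\ge c_0(1+\lambda)^{-1-2H}.$$

Let $g_0(x)=x^{\alpha_0}\chi(x)1_{\{x>0\}}$. Splitting its Fourier integral at $x=1/\lambda$ and integrating by parts twice gives $|\hat g_0(\lambda)|^2\le C(1+\lambda)^{-1-2H}$. For small $\sigma$, the function $\pi\tilde f/\sigma^2-|\hat g_0|^2$ is therefore integrable and at least $c_0(1+\lambda)^{-1-2H}$.

By Paley and Wiener (1934, Theorem XII), an even integrable $F\ge0$ with $\int|\log F|/(1+\lambda^2)\,d\lambda<\infty$ equals $|\hat g_1|^2$ for some real $g_1\in L^2(\mathbb R^+)$. Apply this to the even extension of the function above, and put $g=g_0+g_1(\cdot-3)$.

The supports of the two summands are at distance at least one. Hence, for $|t|\le1$,
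$$\sigma^2\int g(x)g(x+t)\,dx=\frac{\sigma^2}\pi\int_0^\infty(|\hat g_0|^2+|\hat g_1|^2)\cos\lambda t\,d\lambda=s-R_\mu(t)/2.\qquad∎$$

For this process, $(Y_1,\dots,Y_N)$ is distributed as a segment of the stationary Gaussian sequence with covariance
$$\rho_n(k)=n^{2H}\int\cos(k\lambda/n)\,\psi(\lambda/n)\,\mu(d\lambda),\qquad\psi(x)=(2-2\cos x)^2 . \tag{9}$$
In the examples we apply Appendix A to that sequence.

We next move spectral mass onto atoms, using a classical property of B-splines (Schoenberg, 1946). Fix an integer $d\ge5$. Let $\varphi\le d$ be the density of the mean of $d$ independent uniform variables on $[0,1]$. For $u\in[0,1]$, put
$$\nu_u=\frac1d\sum_{k=0}^{d-1}\varphi\Big(\frac{k+u}d\Big)\,\delta_{(k+u)/d}.$$
Then $\int_0^1\nu_u\,du=\varphi(x)\,dx$.

Moreover, each $\nu_u$ has the same moments of orders $l=0,\dots,d-1$ as $\varphi$. Indeed, the $m$th Fourier coefficient of the continuous function $u\mapsto\int x^l\,d\nu_u$ is $\int x^l\varphi(x)e^{-2\pi imdx}\,dx$. This vanishes for $m\ne0$, because $\hat\varphi$ has a zero of order $d$ at $2\pi md$.

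Let $\nu$ be a finite mixture of the measures $\nu_u$. A *patch* of mass $\kappa$ and shape $\nu$ on an interval of length $w$ is the signed measure $\Pi$ obtained by mapping $\kappa(\nu-\varphi\,dx)$ affinely onto that interval. Its negative part has density at most $d\kappa/w$. By the moment identities and Taylor's formula,
$$|R_\Pi(t)|\le4\kappa\min\{1,|wt|^d\}. \tag{10}$$

## Appendix C. Proofs of the main results

The statistics $T_n$, $\hat v_n$ and $J_n$ are scale invariant, so we take $c=1$ in Assumption A. We have
$$\rho_n(k)=-\tfrac12n^{2H}\delta^4R(|k|/n), \tag{11}$$
and $\delta^4$ annihilates $k^2$. Assumption A thus gives $\rho_n(k)=\rho_H(k)+o(n^{-1/2})$ for fixed $k$. In particular, (3) holds and
$$\mathbb EQ=o(\sqrt n). \tag{12}$$

**Proof of Proposition 2.1.** We may assume $s<4$. By (11), $|\rho_n(k)-\rho_H(k)|\le Cn^{2H-s}=o(n^{-1/2})$ uniformly in $|k|<N$. Hence $\|\Sigma_N-\Sigma_N^H\|_F=o(\sqrt n)$. Apply (12) and Proposition A.2(i) and (iii). ∎

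**Proof of Theorem 3.3.** Fix $U\ge1$ and let $K=\lceil U\sqrt n\,\rceil$. By (11) and Assumption B, uniformly in $3\le|k|<K$,
$$|\rho_n(k)|\le C|k|^{2H-4}+n^{2H}\,o\big(n^{-(4H+1)/2}\big)=C|k|^{2H-4}+o(n^{-1/2}).$$
The terms with $|k|\le2$ are bounded, by (3). Lemma A.1(a) gives $\limsup\sqrt n\,\theta_n\le C/U$, with $C$ independent of $U$. Hence $n\theta_n^2\to0$.

Proposition A.2 and (12) now give
$$(v_H/v_n)^{1/2}T_n\overset d\to N(0,1),\qquad \hat v_n/v_n\to1\ \text{in probability}. \tag{13}$$
Conditionally on the data, $(v_H/v_n)^{1/2}T_n^{**}=(\hat v_n/v_n)^{1/2}T_n^*$ also tends to $N(0,1)$, in probability. The Kolmogorov distance is unchanged by a common rescaling, so Pólya's theorem completes the proof. ∎

**Proof of Theorem 3.1.** We may take $d\ge5$ to be an integer. For $j\ge1$, cut $[2^j,2^{j+1}]$ into $k_j=\lceil2^j/j\rceil$ equal intervals, each of length at most $j$. On each interval place a patch of mass $\eta2^{-2Hj}/k_j$ and shape $\nu_u$. Choose the shifts $u$ independently and uniformly on $[0,1]$.

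For small $\eta>0$, adding all these patches to $f_H\,d\lambda$ gives an admissible measure. Let $X$ be a corresponding process from Lemma B.1.

*The remainder.* On $[-1,1]$ we have $r=\sum_jr_j$, where $r_j$ comes from the patches in $[2^j,2^{j+1}]$. By (10),
$$|r(t)|\le4\eta|t|^d\sum_j2^{-2Hj}j^d=O(|t|^d).$$
For $l\le4$, the derivative $r_j^{(l)}(t)$ is a sum of $k_j$ independent centered variables, each bounded by $C2^{j(l-2H)}/k_j$. By Hoeffding's inequality, its $L^p$ norm is at most $C_p2^{j(l-2H)}k_j^{-1/2}$.

Combining this with $\sup_{[-1,1]}|\phi|^p\le\int_{-1}^1(|\phi|^p+p|\phi|^{p-1}|\phi'|)$ gives
$$\mathbb E\|r_j\|_{C^s[-1,1]}\le C_p\sqrt j\;2^{j(s-2H-1/2+1/p)}$$
for $s=0,1,2,3$. By interpolation the same holds for all $s\in[0,3]$. If $s<2H+\frac12$ and $p$ is large, the bound is summable in $j$. So $X\in\mathcal C$ for almost every choice of the shifts, and we fix one such choice.

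*The variance.* Given $n$, choose $j$ with $2^j/n\in(\frac14,\frac12]$. Both $a$ and $\psi$ are bounded below by a positive constant on $[\frac14,1]$. By (9), the patches in $[2^j,2^{j+1}]$ give $\Gamma_n$ a set of at most $dk_j$ atoms in $[\frac14,1]$, with total mass at least $c_0$. Proposition A.2(ii) and the Cauchy–Schwarz inequality yield
$$v_n\ge c_0n/k_j-o(1)\ge c_0\log n .$$
Since $d>4H+1$, Assumptions A and B hold. By (13), $|T_n|\to\infty$ in probability, while the quantiles of $T_n^*$ stay bounded. ∎

**Proof of Theorem 3.2.**

*Step 1: a family of processes.* Take $d=5$ and define two shapes,
$$\nu^0=\tfrac12\nu_{1/3}+\tfrac12\nu_{2/3},\qquad\nu^1=\tfrac14\nu_{1/3}+\tfrac34\nu_{2/3}.$$
They have the same ten atoms $x$, with positive weights $p_x^0$ and $p_x^1$. The measures $\nu_{1/3}$ and $\nu_{2/3}$ are mirror images with disjoint supports. Therefore
$$\sum_x(p_x^1)^2=\tfrac54\sum_x(p_x^0)^2 . \tag{14}$$

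For $j\ge1$, let
$$n_j=2^{2^j},\qquad I_j=[n_j,\,n_j+\sqrt{n_j}\,],\qquad \kappa_j=\eta\, n_j^{-2H-1/2}.$$
For $\omega\in\{0,1\}^{\mathbb N}$, let $\mu_\omega$ be $f_H\,d\lambda$ plus, for each $j$, the patch of mass $\kappa_j$ and shape $\nu^{\omega_j}$ on $I_j$. The density removed on $I_j$ is at most $5\eta n_j^{-1-2H}$, so $\mu_\omega$ is admissible for small $\eta$. Let $X^\omega$ be a process given by Lemma B.1 with $s=s_0+1$.

Put $y_j=\sqrt{n_j}\,t$. These numbers increase at least geometrically, so (10) gives, for $0<t\le1$,
$$|r(t)|\le4\eta\,t^{4H+1}\sum_j\min\{y_j^{-4H-1},\,y_j^{4-4H}\}\le C\eta\,t^{4H+1}.$$
Fix $\eta>0$ small enough that also $C\eta\le L$. The contribution of patch $j$ to $r$ has $l$th derivative $O(n_j^{l-2H-1/2})$. By interpolation, $X^\omega\in\mathcal C$.

*Step 2: the law of $T_{n_j}$.* Let $n=n_j\to\infty$. We allow $\omega$ to vary with $j$, keeping $\omega_j=\iota$ fixed. Since $\psi(x)\le\min(x^4,16)$,
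$$n^{2H}\sum_{i\ne j}\kappa_i\sup_{\lambda\in I_i}\psi(\lambda/n)\le\frac C{\sqrt n}\sum_{i\ne j}\min\Big\{\Big(\frac{n_i}n\Big)^{7/2-2H},\Big(\frac{n_i}n\Big)^{-2H-1/2}\Big\}=o(n^{-1/2}). \tag{15}$$

Using (9), write the vector $Y\in\mathbb R^N$ as an independent sum $Y^c+Y^a+Y^o$. The three terms come from the density of $\mu_\omega$, the atoms in $I_j$, and all other atoms. Then $\mathbb E|Y^a|^2=O(\sqrt n)$, and (15) gives $\mathbb E|Y^o|^2=o(\sqrt n)$.

The covariance matrix of $Y^c$ is $\Sigma_N^H-\Sigma^-$, where $0\le\Sigma^-\le\Sigma_N^H$ and $\operatorname{tr}\Sigma^-=O(\sqrt n)$. In particular, it has bounded operator norm. The cross term $(Y^c)^\top A(Y^a+Y^o)$ thus has mean zero and variance $O(\sqrt n)$. It follows that
$$Q(Y)=Q(Y^c)+Q(Y^a)+o_P(\sqrt n).$$

Put $\eta_1=\eta\,a(1)\psi(1)>0$. From $b_H(0)=0$ and (15), we get $\mathbb EQ(Y^c)=-\eta_1\sqrt n+o(\sqrt n)$. Also $\|\Sigma^-\|_F^2\le C\operatorname{tr}\Sigma^-=O(\sqrt n)$. Proposition A.2(iii) gives
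$$Q(Y^c)/\sqrt n\overset d\to N(-\eta_1,v_H).$$

The atomic part has the form $Y_k^a=\sum_x\operatorname{Re}(z_xe^{ik\lambda_x})$, where
$$\lambda_x=1+x/\sqrt n,\qquad |z_x|^2=2\eta n^{-1/2}p_x^\iota\,\psi(\lambda_x)\,\mathcal E_x ,$$
and the $\mathcal E_x$ are independent standard exponential variables. The filter $(1,2,1)$ multiplies $z_x$ by $2+2\cos\lambda_x$. The ten frequencies are at least $c_0n^{-1/2}$ apart, so every oscillating geometric sum in $Q(Y^a)$ is $O(\sqrt n)$. Hence
$$Q(Y^a)=\frac N2\sum_xa(\lambda_x)|z_x|^2+O_P(1)=\eta_1\sqrt n\sum_xp_x^\iota\,\mathcal E_x+o_P(\sqrt n).$$

By Proposition A.2(i),
$$T_{n_j}\overset d\to\zeta+\eta_1v_H^{-1/2}\sum_xp_x^\iota(\mathcal E_x-1),$$
where $\zeta$ is standard normal and independent of the $\mathcal E_x$. Let $G_\iota$ be the distribution function of this limit. It is continuous. By (14) the two limits have different variances, so
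$$\delta:=\tfrac13\|G_0-G_1\|_\infty>0 .$$
Because $\omega$ was allowed to vary with $j$, Pólya's theorem gives
$$\sup_\omega\|F^\omega_{n_j}-G_{\omega_j}\|_\infty\to0. \tag{16}$$

*Step 3: the path does not determine $\omega_j$.* Apply Lemma B.1 to $\mu_\omega$ with its atoms in $I_j$ deleted, and with $s=s_0+1-\kappa_j$. This gives a process $X'$ whose law on $[0,1]$ does not depend on $\omega_j$. Comparing covariances shows that $X^\omega$ has the same law on $[0,1]$ as
$$X'_t+\sqrt{\kappa_j}\sum_x\big(\xi_x\cos(n_j\lambda_xt)+\xi_x'\sin(n_j\lambda_xt)\big).$$
Here the $\xi_x$ and $\xi'_x$ are $N(0,p_x^{\omega_j})$ variables, independent of each other and of $X'$.

The two possible laws of $(\xi_x,\xi_x')_x$ are nondegenerate Gaussian laws on $\mathbb R^{20}$ that do not depend on $j$. Their total variation distance is $1-2\varepsilon$ for some $\varepsilon>0$. So if $\omega$ and $\omega'$ differ only in coordinate $j$, the laws of the two paths are at total variation distance at most $1-2\varepsilon$.

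*Step 4: a fixed process.* Let $e_j(\omega)=\mathbb P_\omega(\|\hat F_{n_j}-F_{n_j}^\omega\|_\infty>\delta)$. By (16), for all large $j$ and all pairs $\omega,\omega'$ as in Step 3,
$$\|F^\omega_{n_j}-F^{\omega'}_{n_j}\|_\infty>2\delta .$$
No estimate is within $\delta$ of both functions. Step 3 therefore gives $e_j(\omega)+e_j(\omega')\ge2\varepsilon$.

The covariance of $X^\omega$ on $[0,1]$ is continuous in $\omega$, so $e_j$ is measurable. Integrating over independent fair bits gives $\int e_j\,d\omega\ge\varepsilon$ for large $j$. By the reverse Fatou lemma, $\int\limsup_je_j\,d\omega\ge\varepsilon$. Hence some $\omega$ has $\limsup_je_j(\omega)\ge\varepsilon$, and $X^\omega$ is the required process. ∎

**Proof of Theorem 3.4.** (i) It suffices to consider subsequences along which $n\theta_n^2/v_n$ converges in $[0,\infty]$.

If the limit is zero, Proposition A.2(iv) and (12) give (13). The claim follows because $J_n\ge0$.

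If the limit is positive, then $\theta_n\ge c_0(v_n/n)^{1/2}$. By Lemma A.1(d), there are deterministic frequencies $\lambda_n$ with
$$\Phi_N(\lambda_n)\ge c_0Nn^{1/6}v_n^{1/2}.$$
Either the real or the imaginary part of $D_N(\lambda_n)$ is a centered Gaussian variable with variance at least $\Phi_N(\lambda_n)/2$. Since $V_1/n\to\tau$, it follows that $n^{-1/8}J_n/v_n^{1/2}\to\infty$ in probability. On the other hand, $T_n=O_P(v_n^{1/2})$ by (12) and Proposition A.2(i) and (ii). The rejection probability thus tends to zero along the subsequence.

(ii) Rescale $Y$ so that $\rho_n(0)=\tau$. The hypothesis gives (3), $\Lambda_N\le C$ and $\|\Sigma_N-\Sigma_N^H\|_F=o(\sqrt n)$. Lemma A.1(a) gives $\theta_n\le C/K_n$. By Proposition A.2(iii) and (iv), $\hat v_n\to v_H$ in probability.

Finally, $D_N(\lambda)$ and $D_N'(\lambda)$ have $L^p$ norms $O(N^{1/2})$ and $O(N^{3/2})$, uniformly in $\lambda$. The supremum inequality used in the proof of Theorem 3.1, applied on the circle, gives $\mathbb E\max_\lambda|D_N|^p\le C_pN^{1+p/2}$. Thus $J_n=O_P(n^{2/p})$ for every $p\ge2$. Taking $p>16$ shows that $n^{-1/8}J_n\to0$ in probability. ∎
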